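\documentclass{article}

\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Minimal Separability of Games by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Arditti, Como, and Fagnani that a game with finitely many players and arbitrary nonempty action sets is separable with respect to a unique minimal forward directed hypergraph. Empty head sets are allowed, since the theorem fails without them. First, we prove the theorem by taking a decomposition that cannot be refined and applying one two-term identity to it. Neither induction nor M\"obius inversion is needed. Then, we read off their characterization of the minimal hypergraph of a potential game. Finally, for finite games, we recover their result on the potential and harmonic components and determine the minimal hypergraph of the potential component exactly.
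\end{abstract}

\section{Introduction}\label{sec:introduction}

In many strategic interactions, each player responds to a few others only \cite{JZ}. A graphical game \cite{KLS} records who these are. The separable games of Arditti, Como, and Fagnani \cite{ACF} also record how they are grouped: up to a term that she cannot influence, the utility of a player is a sum of contributions from groups of other players. The groups form a forward directed hypergraph (FDH-graph).

A game has many such representations. The main theorem of \cite{ACF}, Theorem 1 there, asserts that the hypergraph of one of them refines those of all the others. Its substance is the analogous statement for a single function $f$ of several variables and an undirected hypergraph (H-graph). We know of two earlier routes to that statement.

The first goes through the \emph{intersection property}: a function separable with respect to two H-graphs is separable with respect to the pairwise intersections of their hyperlinks. Once this is known, one intersects all the separating H-graphs. The property is proved in \cite[Lemma 1]{ACF} by an induction on iterated self-intersections of a hypergraph.\footnote{We refer throughout to the 2020 text. The journal version \cite{ACF24}, of which we have consulted only the opening of the abstract, also announces a recursive algorithm for the minimal decomposition.} Sergeant-Perthuis \cite[Lemma 1, Theorem 1, Corollary 4]{SP} had taken the same route with a lighter induction, on the number of hyperlinks. His is the argument closest to ours.

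The second goes through the \emph{interaction decomposition}, familiar from Markov random fields \cite{HC,Grimmett,Lauritzen}. To every set of variables one attaches an alternating sum of restrictions or averages of $f$. One then proves that these terms add up to $f$, and that a term vanishes unless its set is covered by every separating H-graph. Chan and Yeung \cite{CY} obtain minimal factorizations on finite spaces from such a decomposition (see \cite[Section 5.1]{SP}). Kuo, Sloan, Wasilkowski, and Wo\'zniakowski \cite{KSWW} prove its minimality for general commuting projections.

Our contribution is a proof that needs neither of these intermediate results. We take a decomposition of $f$ that cannot be refined, one of its hyperlinks $\mc J$, and any competing decomposition. Let $x'$ be obtained from $x$ by freezing the variables outside $\mc J$. In the identity
\begin{equation}\label{eq:split}
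f(x)=\bigl[f(x)-f(x')\bigr]+f(x')\,,
\end{equation}
we expand the bracket by the first decomposition and the last term by the second. This exchanges $\mc J$ for its intersections with the competing hyperlinks. As no refinement is possible, one of the intersections is $\mc J$ itself, which is what had to be shown. This is the whole proof of Proposition \ref{prop:function}. It yields the main theorem, our Theorem \ref{theo:minimal}, for finitely many players and arbitrary nonempty action sets. We allow empty head sets, a necessary correction to the definitions of \cite{ACF} (see Section \ref{sec:example}).

The ingredients have precedents. Freezing variables is used in \cite[Eqs.~(17)--(18)]{ACF} and \cite[Lemma 1]{SP}. The exchange of a hyperlink occurs inside the induction in \cite[Theorem 1]{SP}, and splittings like \eqref{eq:split} are what the operator expansions of \cite{HC,KSWW} iterate. What we add is that one splitting, applied to an extremal hypergraph, already proves minimality. There is thus no induction, no intersection of hypergraphs, and no inversion or cancellation formula to verify. Unlike the second route, ours gives no closed formula for the terms, which the theorem does not ask for.

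The other two principal results of \cite{ACF} follow quickly. Theorem \ref{theo:potential}, on potential games, is a special case of the formula in Theorem \ref{theo:minimal}. Theorem \ref{theo:components} recovers, and slightly sharpens, their Theorem 4 on the potential and harmonic components of a finite game.

The paper is organized as follows. Section \ref{sec:background} fixes the notation and Section \ref{sec:minimal} proves the main theorem. Sections \ref{sec:potential} and \ref{sec:components} treat potential games and the potential-harmonic decomposition, and Section \ref{sec:conclusion} concludes. No proof relies on an outside result.

\section{Technical background}\label{sec:background}

We follow the terminology of \cite{ACF}, except that hyperlinks and head sets may be empty.

\subsection{Graph-theoretic preliminaries}

Fix a finite nonempty set $\mc V$. An \emph{H-graph} is a pair $\mc H=(\mc V,\mc L)$, where $\mc L$ is a family of subsets of $\mc V$, called hyperlinks. We write $\mc H_1\preceq\mc H_2$ if each hyperlink of $\mc H_1$ is contained in one of $\mc H_2$. An H-graph is \emph{simple} if no hyperlink is strictly contained in another. Keeping only the maximal hyperlinks of $\mc H$ gives a simple H-graph $\ov{\mc H}$ with $\ov{\mc H}\preceq\mc H\preceq\ov{\mc H}$.

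An \emph{FDH-graph} is a pair $\mc F=(\mc V,\mc D)$, where $\mc D$ is a set of hyperlinks $(i,\mc J)$ with tail $i\in\mc V$ and head set $\mc J\subseteq\mc V\setminus\{i\}$. Simplicity, $\preceq$, and $\ov{\mc F}$ are defined as above, by comparing the head sets of hyperlinks with the same tail.

On simple hypergraphs of either kind, $\preceq$ is a partial order. Indeed, if $\mc H_1\preceq\mc H_2\preceq\mc H_1$, every $\mc J\in\mc L_1$ satisfies $\mc J\subseteq\mc K\subseteq\mc J'$ for some $\mc K\in\mc L_2$ and $\mc J'\in\mc L_1$. Simplicity forces $\mc J=\mc K$, so $\mc L_1\subseteq\mc L_2$, and equality follows by symmetry. For FDH-graphs one argues tail by tail.

To pass from one kind to the other, let $\mc F^{\mc H}$ and $\mc H^{\mc F}$ have the hyperlink sets
\[
\{(i,\mc K\setminus\{i\}):\ i\in\mc K\in\mc L\}
\qquad\text{and}\qquad
\{\{i\}\cup\mc J:\ (i,\mc J)\in\mc D\}\,,
\]
respectively. The map $\mc H\mapsto\mc F^{\mc H}$ preserves simplicity and $\preceq$. The \emph{underlying undirected} FDH-graph of $\mc F$ is $\mc F^{\leftrightarrow}=\mc F^{(\mc H^{\mc F})}$. It satisfies $\mc F\preceq\mc F^{\leftrightarrow}$.

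\subsection{Game-theoretic preliminaries}

Each player $i$ in $\mc V$ has a nonempty, possibly infinite, action set $\mc A_i$, and $\mc X=\prod_{i\in\mc V}\mc A_i$. A function on $\mc X$ is \emph{$\mc J$-local} if it depends on $x$ only through $x_{\mc J}=(x_j)_{j\in\mc J}$. We write $y\sim_i x$ if the profiles $x$ and $y$ agree outside $i$.

A \emph{game} is a family $u=(u_i)_{i\in\mc V}$ of utilities $u_i:\mc X\to\R$. It is \emph{non-strategic} if no $u_i$ depends on $x_i$. Two games are \emph{strategically equivalent} if they differ by a non-strategic game. For $\phi:\mc X\to\R$, let $u^{\phi}$ be the game in which all utilities equal $\phi$. A \emph{potential game} with potential $\phi$ \cite{MS} is a game strategically equivalent to $u^\phi$.

\section{Minimal representation of functions and games}\label{sec:minimal}

In this section, we carry out the exchange argument for a single function and then deduce the main theorem.

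\subsection{Separable functions}

\begin{definition}\label{def:function}
Let $\mc H=(\mc V,\mc L)$. A function $f:\mc X\to\R$ is \emph{$\mc H$-separable} if $f=\sum_{\mc J\in\mc L}f_{\mc J}$, where each $f_{\mc J}$ is $\mc J$-local. Such an $\mc H$ is a \emph{minimal H-graph} of $f$ if it is simple and $\mc H\preceq\tilde{\mc H}$ whenever $f$ is $\tilde{\mc H}$-separable.
\end{definition}

By grouping terms, an $\mc H_1$-separable function is $\mc H_2$-separable whenever $\mc H_1\preceq\mc H_2$.

\begin{proposition}\label{prop:function}
Each function\footnote{The proof only adds and subtracts values, so $\R$ may be replaced by any Abelian group, as in \cite{ACF}.} $f:\mc X\to\R$ has exactly one minimal H-graph $\mc H_f=(\mc V,\mc L_f)$. Thus, $f$ is $\mc H$-separable if and only if $\mc H_f\preceq\mc H$.
\end{proposition}

\begin{proof}
The simple H-graphs with respect to which $f$ is separable form a finite partially ordered set, which contains $(\mc V,\{\mc V\})$. Choose one, $\mc H=(\mc V,\mc L)$, with no other below it. Let $f$ also be separable with respect to $(\mc V,\tilde{\mc L})$, so that
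\[
f=\sum_{\mc I\in\mc L}f_{\mc I}=\sum_{\mc K\in\tilde{\mc L}}g_{\mc K}\,.
\]
Given $\mc J$ in $\mc L$, we must find $\mc K$ in $\tilde{\mc L}$ containing it.

Fix $o$ in $\mc X$ and put $x'=(x_{\mc J},o_{\mc V\setminus\mc J})$. Since $f_{\mc J}(x)=f_{\mc J}(x')$, identity \eqref{eq:split} reads
\begin{equation}\label{eq:exchange}
f(x)=\sum_{\mc I\in\mc L\setminus\{\mc J\}}
\underbrace{\bigl[f_{\mc I}(x)-f_{\mc I}(x')\bigr]}_{\mc I\text{-local}}
\;+\;\sum_{\mc K\in\tilde{\mc L}}
\underbrace{g_{\mc K}(x')}_{(\mc J\cap\mc K)\text{-local}}.
\end{equation}
So $f$ is separable with respect to the H-graph $\mc H'$ obtained from $\mc H$ by replacing $\mc J$ with the sets $\mc J\cap\mc K$. As $\ov{\mc H'}\preceq\mc H$, the choice of $\mc H$ gives $\ov{\mc H'}=\mc H$. Hence $\mc J$ is still a hyperlink of $\mc H'$, that is, $\mc J=\mc J\cap\mc K$ for some $\mc K$ in $\tilde{\mc L}$.

Uniqueness follows from the antisymmetry of $\preceq$.
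\end{proof}

\begin{remark}
The intersection property is now a consequence. If $f$ is both $\mc H_1$-separable and $\mc H_2$-separable, each hyperlink of $\mc H_f$ lies in a hyperlink of $\mc H_1$ and in one of $\mc H_2$, hence in their intersection.
\end{remark}

\subsection{Separable games}

\begin{definition}\label{def:game}
Let $\mc F=(\mc V,\mc D)$. A game $u$ is \emph{$\mc F$-separable} if, for each player $i$,
\begin{equation}\label{eq:game}
u_i=\sum_{\mc J:\,(i,\mc J)\in\mc D}u_i^{\mc J}+n_i\,,
\end{equation}
where $u_i^{\mc J}$ is $(\{i\}\cup\mc J)$-local and $n_i$ is $(\mc V\setminus\{i\})$-local. Such an $\mc F$ is a \emph{minimal FDH-graph} of $u$ if it is simple and $\mc F\preceq\tilde{\mc F}$ whenever $u$ is $\tilde{\mc F}$-separable.
\end{definition}

The next result is \cite[Theorem 1]{ACF}, together with a description of the hyperlinks. As in \cite[Remark 2]{ACF}, we read \eqref{eq:game} as a separability property of the function $u_i$.

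\begin{theorem}\label{theo:minimal}
With empty head sets allowed, each game $u$ has exactly one minimal FDH-graph $\mc F_u=(\mc V,\mc D_u)$, given by
\begin{equation}\label{eq:Du}
\mc D_u=\{(i,\mc K\setminus\{i\}):\ i\in\mc K\in\mc L_{u_i}\}\,.
\end{equation}
The game is $\mc F$-separable if and only if $\mc F_u\preceq\mc F$.
\end{theorem}

\begin{proof}
Define $\mc F_u$ by \eqref{eq:Du}. It is simple because each $\mc H_{u_i}$ is. By Proposition \ref{prop:function}, a decomposition \eqref{eq:game} exists if and only if each $\mc K$ in $\mc L_{u_i}$ lies in $\mc V\setminus\{i\}$ or in some $\{i\}\cup\mc J$ with $(i,\mc J)\in\mc D$. For $i\notin\mc K$ this is automatic, and for $i\in\mc K$ it says that $\mc K\setminus\{i\}\subseteq\mc J$ for some $(i,\mc J)\in\mc D$. Hence $u$ is $\mc F$-separable if and only if $\mc F_u\preceq\mc F$. In particular $u$ is $\mc F_u$-separable, so $\mc F_u$ is minimal. It is unique by antisymmetry.
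\end{proof}

\begin{remark}
If formula \eqref{eq:Du} is not wanted, the exchange can be made in the game itself, bypassing Proposition \ref{prop:function}. Take a simple separating FDH-graph $(\mc V,\mc D)$ with no other below it, a hyperlink $(i,\mc J)$ in $\mc D$, and a second decomposition of $u$, marked by tildes. With $x'$ frozen outside $\{i\}\cup\mc J$,
\[
u_i(x)=\sum_{\substack{(i,\mc I)\in\mc D\\ \mc I\ne\mc J}}\bigl[u_i^{\mc I}(x)-u_i^{\mc I}(x')\bigr]
+\sum_{(i,\mc K)\in\tilde{\mc D}}\tilde u_i^{\mc K}(x')
+\bigl[n_i(x)-n_i(x')+\tilde n_i(x')\bigr].
\]
The last bracket does not depend on $x_i$. So $(i,\mc J)$ can be replaced with the hyperlinks $(i,\mc J\cap\mc K)$, and as before one of them must be $(i,\mc J)$.
\end{remark}

\subsection{An example on empty head sets}\label{sec:example}

The definitions in \cite{ACF} ask for nonempty head sets, although the intersections formed in the proofs there may be empty. Read literally, that requirement makes the theorem false.

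\begin{example}\label{ex:empty}
Take three players with actions in $\{0,1\}$, and let $u_1(x)=x_1$ and $u_2=u_3=0$. This game is separable with respect to the single hyperlink $(1,\{2\})$, and also with respect to $(1,\{3\})$. An FDH-graph with nonempty head sets lying below both has no hyperlinks, and does not separate $u$. Theorem \ref{theo:minimal} gives $\mc D_u=\{(1,\emptyset)\}$.
\end{example}

Theorem \ref{theo:minimal} covers every case in which the literal statement is true. If $\mc F_u$ has no empty head set, it is also minimal in the literal sense. Suppose instead that $(i,\emptyset)\in\mc D_u$, so that this is the only hyperlink with tail $i$. With three or more players, its head set may be enlarged to either of two singletons, and the argument of Example \ref{ex:empty} shows that no literal minimum exists. With two players, the literal minimum is obtained by replacing each empty head set with the only nonempty one available. With one player, no literal FDH-graph separates $u$.

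\section{On potential games}\label{sec:potential}

In this section, we obtain \cite[Theorem 2]{ACF} by specializing \eqref{eq:Du}. Action sets remain arbitrary.

\begin{theorem}\label{theo:potential}
If $u$ is a potential game with potential $\phi$, then $\mc F_u=\mc F^{\mc H_\phi}$.
\end{theorem}

\begin{proof}
Strategically equivalent games are separable with respect to the same FDH-graphs, so $\mc F_u=\mc F_{u^\phi}$. For $u^\phi$, formula \eqref{eq:Du} is the definition of $\mc F^{\mc H_\phi}$.
\end{proof}

As observed in \cite{ACF}, this contains a result of Babichenko and Tamuz \cite{BT}. Let $\mc G$ be an undirected graph on $\mc V$ without self-loops, with neighborhoods $\mc N_i$. A \emph{$\mc G$-game} is a game separable with respect to the hyperlinks $(i,\mc N_i)$, $i\in\mc V$.

\begin{corollary}\label{cor:cliques}
A potential game is a $\mc G$-game if and only if its potential $\phi$ is separable with respect to the maximal cliques of $\mc G$.
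\end{corollary}

\begin{proof}
By Theorems \ref{theo:minimal} and \ref{theo:potential}, it is a $\mc G$-game if and only if $\mc K\setminus\{i\}\subseteq\mc N_i$ whenever $i\in\mc K\in\mc L_\phi$. This means that each $\mc K$ in $\mc L_\phi$ lies in a maximal clique. Now apply Proposition \ref{prop:function}.
\end{proof}

The Hammersley--Clifford theorem follows as in \cite{ACF}. If a strictly positive distribution $p$ on a finite $\mc X$ has the local Markov property on $\mc G$, then $\log p(x)=\log p(x_i\mid x_{\mc N_i})+\log p(x_{\mc V\setminus\{i\}})$ for each $i$. So $u^{\log p}$ is a $\mc G$-game, and $p$ factorizes over the maximal cliques.

\section{The potential and harmonic components}\label{sec:components}

In this section, the action sets are finite. For $g:\mc X\to\R$, put
\[
\Delta_i g(x)=\sum_{y\sim_i x}\bigl[g(x)-g(y)\bigr]\,,\qquad \Delta=\sum_{i\in\mc V}\Delta_i\,.
\]
If $g$ is $\mc J$-local, then so is $\Delta_i g$, and $\Delta_i g=0$ for $i\notin\mc J$.

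A game $u$ is \emph{harmonic} if $\sum_i\Delta_iu_i=0$. Candogan, Menache, Ozdaglar, and Parrilo \cite[Theorem 4.1]{CMOP} showed that every finite game is a sum
\begin{equation}\label{eq:components}
u=u_{\rm pot}+u_{\rm har}+n
\end{equation}
of a potential, a harmonic, and a non-strategic game. The second assertion below is \cite[Theorem 4]{ACF}. The first gives the minimal FDH-graph of $u_{\rm pot}$ without computing \eqref{eq:components}.

\begin{theorem}\label{theo:components}
Let $u$ be a finite game, decomposed as in \eqref{eq:components}, and let $\delta=\sum_i\Delta_iu_i$. Then $\mc F_{u_{\rm pot}}=\mc F^{\mc H_\delta}$. If $u$ is $\mc F$-separable, both $u_{\rm pot}$ and $u_{\rm har}$ are $\mc F^{\leftrightarrow}$-separable.
\end{theorem}

\begin{proof}
Let $\phi=\sum_{\mc I\in\mc L_\phi}\phi_{\mc I}$ be a potential of $u_{\rm pot}$. Applying $\Delta_i$ to the $i$-th utility in \eqref{eq:components} and summing over $i$ gives $\delta=\Delta\phi$. Since $\Delta$ preserves locality, $\mc H_\delta\preceq\mc H_\phi$.

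Conversely, let $\mc J$ in $\mc L_\phi$ be nonempty and put $c=\sum_{i\in\mc J}|\mc A_i|>0$. The splitting $c\phi=[c\phi-\Delta\phi]+\delta$ reads
\[
c\phi(x)=\sum_{\mc I\in\mc L_\phi\setminus\{\mc J\}}\bigl[c\phi_{\mc I}(x)-\Delta\phi_{\mc I}(x)\bigr]
+\sum_{i\in\mc J}\Bigl[\sum_{y\sim_i x}\phi_{\mc J}(y)\Bigr]+\delta(x)\,.
\]
The brackets are $\mc I$-local and $(\mc J\setminus\{i\})$-local, respectively, and none of these sets contains $\mc J$. By Proposition \ref{prop:function} applied to $\phi$, the set $\mc J$ must therefore lie in a hyperlink of $\mc H_\delta$. An empty hyperlink contributes nothing to $\mc F^{\mc H_\phi}$, so $\mc F^{\mc H_\phi}\preceq\mc F^{\mc H_\delta}\preceq\mc F^{\mc H_\phi}$. These FDH-graphs are simple, hence equal, and Theorem \ref{theo:potential} gives the first assertion.

If $u$ is $\mc F$-separable, applying $\Delta_i$ to \eqref{eq:game} and summing over $i$ shows that $\delta$ is $\mc H^{\mc F}$-separable. Hence $\mc F_{u_{\rm pot}}=\mc F^{\mc H_\delta}\preceq\mc F^{\leftrightarrow}$. As $\mc F\preceq\mc F^{\leftrightarrow}$, both $u$ and $u_{\rm pot}$ are $\mc F^{\leftrightarrow}$-separable, and so is $u_{\rm har}=u-u_{\rm pot}-n$.
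\end{proof}

\section{Conclusion}\label{sec:conclusion}

The existence of a minimal separating hypergraph comes down to the exchange \eqref{eq:exchange}. Any hyperlink may be traded for its intersections with the hyperlinks of another decomposition, so a decomposition that cannot be refined already refines all the others. The structure of potential games is a special case of the resulting description, and for finite games a second splitting handles the potential and harmonic components.

\begin{thebibliography}{99}

\bibitem{JZ}
M.~O. Jackson and Y.~Zenou.
\newblock Games on networks.
\newblock In \emph{Handbook of Game Theory with Economic Applications}, volume~4, pages 95--163. Elsevier, 2015.

\bibitem{KLS}
M.~Kearns, M.~L. Littman, and S.~Singh.
\newblock Graphical models for game theory.
\newblock In \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, pages 253--260, 2001.

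\bibitem{ACF}
L.~Arditti, G.~Como, and F.~Fagnani.
\newblock Separable games.
\newblock arXiv:2003.13128, 2020.

\bibitem{ACF24}
L.~Arditti, G.~Como, and F.~Fagnani.
\newblock On the separability of functions and games.
\newblock \emph{IEEE Transactions on Control of Network Systems}, 11(2):831--841, 2024.

\bibitem{SP}
G.~Sergeant-Perthuis.
\newblock Bayesian/Graphoid intersection property for factorisation models.
\newblock arXiv:1903.06026, version of March 2019.

\bibitem{HC}
J.~M. Hammersley and P.~Clifford.
\newblock Markov fields on finite graphs and lattices.
\newblock Unpublished manuscript, 1971.

\bibitem{Grimmett}
G.~R. Grimmett.
\newblock A theorem about random fields.
\newblock \emph{Bulletin of the London Mathematical Society}, 5:81--84, 1973.

\bibitem{Lauritzen}
S.~L. Lauritzen.
\newblock \emph{Graphical Models}.
\newblock Oxford University Press, 1996.

\bibitem{CY}
T.~H. Chan and R.~W. Yeung.
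\newblock Probabilistic inference using function factorization and divergence minimization.
\newblock In \emph{Towards an Information Theory of Complex Networks}, pages 47--74. Springer, 2011.

\bibitem{KSWW}
F.~Y. Kuo, I.~H. Sloan, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
\newblock On decompositions of multivariate functions.
\newblock \emph{Mathematics of Computation}, 79:953--966, 2010.

\bibitem{MS}
D.~Monderer and L.~S. Shapley.
\newblock Potential games.
\newblock \emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{BT}
Y.~Babichenko and O.~Tamuz.
\newblock Graphical potential games.
\newblock \emph{Journal of Economic Theory}, 163:889--899, 2016.

\bibitem{CMOP}
O.~Candogan, I.~Menache, A.~Ozdaglar, and P.~A. Parrilo.
\newblock Flows and decompositions of games: Harmonic and potential games.
\newblock \emph{Mathematics of Operations Research}, 36(3):474--503, 2011.

\end{thebibliography}

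\end{document}
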